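# A Square-Root Law for Calibrating the Surprise

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated detector scores a binary access matrix with one time-independent function, and compares the score with the value predicted for the current time. We study what is lost by using such a detector in place of a full temporal model. In our setting the $N$ cells of the matrix are independent, and their normal probabilities may drift in any pattern within 25% of a stationary model. The drift has size at most $D$, and an attack of size $A$ is drawn independently of it. Both sizes are Kullback–Leibler divergences, up to constants.

For attacks with uncorrelated, equally variable entries, the dividing line is $A\approx\sqrt D$. Above it, and above a logarithmic floor, one calibrated score detects every such attack that the temporal model could locate after a constant attenuation. For such attacks of entrywise amplitude $O(1/\log N)$, every detector needs $\Omega(D/(A^2\log^2N))$ bits of communication with the temporal model, whatever its running time. Hence no single score works below order $\sqrt D/\log^{3/2}N$. For $n\times n$ matrices with a uniform stationary probability of at least $(\log n)/n$, one SVD detects random rank-one attacks at the same size, up to a constant, as the best detector that knows the drift.

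## 1 Introduction

Suppose that a group of employees shifts its database activity slightly, and in a coordinated way. On the same day, ordinary business moves the access pattern much further than the group does. A monitor that knows today's normal access probabilities can subtract them and inspect the remainder. To do so, it needs a parameter for every user, object and time.

Gutflaish et al. (2019) proposed a far smaller monitor. It computes the log-likelihood of the observed matrix under a single stationary model, predicts that number from the time, and reports large discrepancies. Their experiments support this design, and their theorem concerns the estimation of the stationary model. The question behind the design was left open: when can one predicted number replace the temporal model?

**Problem description.** We observe one binary matrix. Its normal distribution differs from the stationary model by a drift of size at most $D$, on which we impose no rank, sparsity or smoothness condition. An attacker who does not know the drift may add a random perturbation of size $A$. The detector must be reliable for every permitted drift.

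Without calibration, detection requires $A>D$. With the full temporal model, the drift can be subtracted. We show that the price of calibration is $\sqrt D$. The result has two parts.

1. One calibrated score suffices when $A\gtrsim\sqrt D$. This holds for every sufficiently spread attack, above logarithmic size, that the temporal model could locate with a constant margin (Theorem 1).
2. For spread attacks of small amplitude, no detector with a short calibration improves on $\sqrt D$ by more than logarithmic factors (Theorem 2).

For an $n\times n$ matrix we may always take $\sqrt D\le n$. A random rank-one attack needs size of order $n$ even when the drift is known. For this model of a distributed attack, calibration therefore costs only a constant factor. The score has to change, however: at this size the mean of a product-model log-likelihood barely moves. The score we use comes from the trace-norm objective that Gutflaish et al. use for training.

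## 2 Related Work

Detection of planted structure against a known background is well understood (Butucea and Ingster 2013; Perry et al. 2018). Ghoshdastidar et al. (2020) treat unknown inhomogeneous backgrounds, with tests that have complete reference graphs available. Recent analyses of network anomalies work within specific dynamic models (Zhu 2026; Liang, van der Hofstad, and Litvak 2026). Our detector receives one number about an unstructured background.

Testing under communication constraints goes back to Ahlswede and Csiszár (1986). The lower bounds closest to ours are the $\ell_\infty$ bound of Bar-Yossef et al. (2004) and the planted clique bound of Rashtchian et al. (2021). The latter has order $n^2/k^4$, for a graph split between players. These concern particular problems, whereas Theorem 2 applies to an arbitrary small-amplitude attack distribution. Li and Woodruff (2016) and Kacham and Woodruff (2023) bound the number of linear measurements needed to detect or recover a low-rank spike. Our detectors may be nonlinear.

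We borrow a Hellinger inequality for protocols from Bar-Yossef et al., and the idea of bounding Fisher information by message length from Barnes, Han, and Özgür (2020). Our score is a variant of the optimal value of atomic-norm denoising (Bhaskar, Tang, and Recht 2013). The scale $\sqrt D$ is familiar from estimating a squared norm in Gaussian noise (Collier, Comminges, and Tsybakov 2017). That route is closed for one binary matrix, as we explain below.

## 3 Our approach

Index the user-object cells by $i\in[N]$, with $N\ge2$, and fix a stationary model $p\in(0,\frac12]^N$. For $\theta\in[-\frac12,\frac12]^N$, let $P_\theta$ be the law of a binary array $B$ with independent entries and
$$\mathbb P[B_i=1]=p_i(1+\theta_i).$$
Write
$$\langle u,v\rangle=\sum_ip_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad M=\sum_ip_i,\qquad Q=4\sum_i\frac1{p_i}.$$
The divergence $\mathrm{KL}(P_\theta\|P_{\theta'})$ equals $\|\theta-\theta'\|^2$ up to universal factors. The unweighted inner product and norm are $u\cdot v$ and $|u|$. For $D\ge1$, the normal drifts form the set
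$$\Theta(D)=\{\theta\in[-\tfrac14,\tfrac14]^N:\|\theta\|^2\le D\}.$$
In particular, $\Theta(M)$ is the whole cube.

An *attack* of size $A\ge1$ is a random vector $\delta\in[-\frac14,\frac14]^N$ with $\|\delta\|^2=A$, whose law does not depend on $\theta$. A detector *has error $\alpha$* if, for every $\theta\in\Theta(D)$:

- it raises an alarm under $P_\theta$ with probability at most $\alpha$;
- it stays silent under $P_{\theta+\delta}$ with probability at most $\alpha$, averaged over $\delta$.

A *calibrated score* is a real function $s(B)$, possibly randomized, that does not depend on $\theta$. It raises an alarm when $s(B)$ leaves an interval, which may depend on $\theta$.

Two numbers describe how spread an attack is:
$$\kappa=\max_i\mathbb E\,\delta_i^2,\qquad \sigma=\sup_{\|a\|=1}\mathbb E\langle a,\delta\rangle^2.$$
A product-model log-likelihood has the form $a\cdot B+\text{const}$. Its standard deviation has order $\|a\|$, and the attack shifts its mean by $\langle a,\delta\rangle$. Thus $\sigma$ is, up to constants, the best mean squared signal-to-noise ratio of such a score.

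We call an attack *$\eta$-locatable* if some estimator $\hat\delta(B)$ satisfies
$$P_{\eta\delta}\big(\|\hat\delta-\delta\|^2\le A/2\big)\ge\tfrac12$$
for every possible value of $\delta$. In words, an observer who knows that the drift is zero can roughly recover the pattern after it is attenuated by $\eta$.

**Theorem 1.** *For every $\alpha\in(0,\frac12)$ and $\mu\ge1$ there are $\eta\in(0,1)$ and $C>0$ with the following property. Suppose that the attack is $\eta$-locatable, that $\kappa D\le\mu A$, and that*
$$A\ge C\Big(\sqrt{(1+\sigma)D}+\log Q\Big).$$
*Then there is a score $s$ for which the alarm rule $|s(B)-\hat F|>A/100$ has error $\alpha$. Here $\hat F=\hat F(\theta)$ may be any prediction within $A/200$ of $\mathbb E_\theta s$.*

For the converse we allow much more than one score. A *$b$-bit detector* is an interactive protocol between a party who knows $\theta$ and a party who sees $B$. They share random coins and have unlimited computation. They exchange at most $b$ bits, including the verdict.

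**Theorem 2.** *There is a universal $c_0>0$ such that, for every attack with $\max_i|\delta_i|\le c_0/\log N$, every $b$-bit detector with error $1/8$ satisfies*
$$b\,\log N\,\Big(\sigma+\frac{A^2}{D}+\kappa A\log N\Big)\ge c_0 .$$

The theorems are proved in Appendices A and B. They meet on *isotropic* attacks, those with $\mathbb E\,\delta_i\delta_j=\kappa\,\mathbb I[i=j]$.

**Corollary 3 (square-root law).** *There are universal $\eta,C,c>0$ such that the following hold for isotropic attacks and $1\le D\le M$.*

*(a) If $A\le D$, no detector that ignores $\theta$ has error below $1/2$.*

*(b) If the attack is $\eta$-locatable and $A\ge C(\sqrt D+\log Q)$, some calibrated score has error $1/10$.*

*(c) If $\max_i|\delta_i|\le c_0/\log N$, every $b$-bit detector with error $1/8$ has $b\ge cD/(A^2\log^2N)$. If also $A<c\sqrt D/\log^{3/2}N$, no calibrated score has error $1/10$, even with thresholds of infinite precision.*

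*Proof.* For (a), every value of $\delta$ lies in $\Theta(D)$. An attack at $\theta=0$ therefore produces a mixture of normal laws.

Isotropy gives $\sigma\le\kappa=A/M\le1$. So (b) and the first claim in (c) follow from the theorems.

Once its coins are fixed, a score takes at most $2^N$ values. Comparing it with a threshold amounts to comparing two $(N+1)$-bit ranks. With shared coins, this takes $O(\log N)$ bits at any fixed error probability (Nisan 1993). A calibrated score with error $1/10$ thus gives an $O(\log N)$-bit detector with error $1/8$. ∎

To see where $\sqrt D$ comes from, note that an attack nearly orthogonal to $\theta$ raises $\|\theta\|^2$ by about $A$. Unit noise in the direction of $\theta$ changes it by about $\sqrt D$. But $\|\theta\|^2$ cannot be estimated from one binary matrix, since averaging $P_\theta$ over independent signs of the $\theta_i$ gives exactly $P_0$. We instead measure how much of the matrix can be explained by attack-like patterns.

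## 4 The Algorithm

### 4.1 The score

First we *dither* the observation. Set $y_i=2U_iB_i$, where the $U_i$ are independent and uniform on $[0,1]$. This preserves the mean and the sparsity. Its purpose is that a small change in an access probability can now be represented by a small change in $y_i$, rather than by a rare bit flip.

A *dictionary* is a compact symmetric set $\mathcal V$ spanning $\mathbb R^N$. Let $\|\cdot\|_{\mathcal V}$ be the norm with unit ball $\operatorname{conv}\mathcal V$, and let $\|z\|_*=\max_{\varphi\in\mathcal V}\varphi\cdot z$ be its dual.

- The dictionary *captures* $\delta$ if some $\varphi\in\mathcal V$ has $\|\varphi\|\le1$ and $\langle\varphi,\delta\rangle\ge\sqrt A/2$.
- A number $\omega\ge1$ is a *noise level* if $P_\theta(\|y-\mathbb Ey\|_*>\omega)\le1/Q$ for all $\theta\in[-\frac12,\frac12]^N$.

Given $R\ge200$, put $\lambda=R\omega$ and define
$$s(y)=\max_{u\in\mathbb R^N}\Big\{\sum_iy_if(u_i)-p\cdot u-\tfrac12\|u\|^2-\lambda\|u\|_{\mathcal V}\Big\},\tag{1}$$
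where $f(0)=0$ and $f'(x)=1-\min(1,x_+/K)$. We use two versions:

- The *capped* score has $K=R$, and we set $J=R$.
- The *uncapped* score has $K=\infty$, so that $f(x)=x$, and we set $J=2/\min_ip_i$.

The cap limits the influence of a single rare access.

> **Algorithm 1.** Input: the matrix $B$ and a prediction $\hat F$ of $F(\theta):=\mathbb E_\theta s$.
>
> 1. Set $y_i\leftarrow2U_iB_i$ for every cell.
> 2. Compute $s(y)$ from (1).
> 3. Raise an alarm if $|s(y)-\hat F|>A/100$.

### 4.2 The guarantee

**Theorem 4.** *For every $\alpha\in(0,\frac12)$ and $\mu\ge1$ there are $R$ and $C_1$ such that the following holds for both versions of the score. Suppose that $\mathcal V$ captures the attack with probability at least $1-\beta$, that $\kappa D\le\mu A$, and that*
$$A\ge C_1\Big(\omega^2+J+\sqrt{J(1+\sigma)D}\Big).$$
*Let $\theta\in\Theta(D)$ and $|\hat F-F(\theta)|\le A/200$. Then Algorithm 1 has false-alarm probability at most $\alpha$ and miss probability at most $\alpha+\beta$.*

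The proof uses only the mean and variance of $s$. It therefore also covers the deterministic score $\bar s(B)=\mathbb E[s\mid B]$. Up to an additive constant, $\bar s$ is the log-likelihood of the stationary distribution proportional to $e^{\bar s(B)}$.

**Computational complexity.** Problem (1) is a strongly concave maximization, and its cost depends on the dictionary. The dictionary used for Theorem 1 can be exponentially large. For low-rank attacks, one SVD suffices.

## 5 Examples

**Example I: Distributed low-rank attacks.** Take $n$ users, $n$ objects and $p\equiv\rho$, with $(\log n)/n\le\rho\le\frac12$. Allow every drift in the cube, so $D=n^2\rho$. Let the attack be isotropic and of rank at most $r$. Any fixed rank-$r$ pattern becomes isotropic when its rows and columns are randomly permuted and signed.

Let $\mathcal V$ be the trace-norm ball of radius $\sqrt{r/\rho}$. It contains $\delta/\sqrt A$, so it captures the attack. Its dual norm is $\sqrt{r/\rho}\,\|\cdot\|_{\rm sp}$.

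The entries of $Z=y-\mathbb Ey$ are independent, centered and bounded by 2, with variance at most $2\rho$. For such a matrix,
$$\mathbb P\big(\|Z\|_{\rm sp}>c\sqrt{n\rho}+t\big)\le2ne^{-t^2/c}$$
with a universal $c$ (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13). We may therefore take $\omega$ to be a constant multiple of $\sqrt{rn}$. The uncapped score is then
$$s(y)=\frac1{2\rho}\sum_j\big(\mathrm{sv}_j(y-\rho\mathbf 1\mathbf 1^{\mathsf T})-\tau\big)_+^2 ,\tag{2}$$
where $\mathrm{sv}_j$ is the $j$th singular value and $\tau$ is a constant multiple of $\sqrt{n\rho}$. Here $J=2/\rho=O(n)$ and $JD=2n^2$. By Theorem 4, **the score (2) has error $\alpha$ over the entire cube of drifts once $A\ge C(\alpha)\,rn$.**

For $r=1$ this is optimal up to the constant, even if $\theta=0$ is known. Let $\delta=\varepsilon xz^{\mathsf T}$ for uniform sign vectors $x,z$. Put $t=\rho\varepsilon^2/(1-\rho)\le2A/n^2$, and let primes denote independent copies. For $tn<1$, the usual second-moment calculation gives
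$$1+\chi^2(\mathbb EP_\delta\,\|\,P_0)\le\mathbb Ee^{t(x\cdot x')(z\cdot z')}\le\mathbb Ee^{t^2n(z\cdot z')^2/2}\le(1-t^2n^2)^{-1/2}.$$
For $A\le n/4$, the total variation distance is thus at most $1/5$.

By comparison, $\sigma=A/n^2$ here. At $A\asymp n$, any product-model log-likelihood has a root-mean-square shift of only $O(n^{-1/2})$ standard deviations.

The mean of (2) is unchanged by relabeling users or objects. By the variance bound in Lemma A.1, the score of one earlier normal matrix can serve as $\hat F$, at an extra cost of $\alpha$ in the error. Its drift need only agree with the current one up to an unknown relabeling.

**Example II: Small coalitions.** Keep the setting of Example I with $\rho=\frac12$. Let $x,z$ be uniform $k$-sparse sign vectors, and let $\varepsilon=c_0/\log N$. This attack is isotropic, has $A=\varepsilon^2k^2/2$, and takes at most $(2n)^{2k}$ values.

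Suppose that $k\ge C\log^3n$ for a large constant $C$. By Lemma A.3, the dictionary of normalized patterns has $\omega^2=O(k\log n)$, and so $\sqrt A>2\omega$. A detector that knows $\theta$ then succeeds by testing whether $\|y-\mathbb E_\theta y\|_*>\omega$.

A $b$-bit detector needs $b\gtrsim n^2/k^4$, by Corollary 3. No calibrated score succeeds for $k\le c\sqrt n$, while the capped score succeeds for $k\ge C\sqrt n\log n$. The scale $\sqrt n$, usually associated with the conjectured hardness of planted clique, appears here with no computational assumption.

**Example III: Attacks that only add accesses.** Suppose that $0\le\delta_i\le\varepsilon\le c_0/\log N$, that $\mathbb E\delta_i^2$ is the same for all cells, and that $D=M$. Since $\langle\mathbf 1,\delta\rangle\ge A/\varepsilon$, we have $\sigma\ge A^2/(\varepsilon^2M)$. The term $\sigma$ then dominates in Theorem 2, which gives
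$$\sigma\gtrsim\frac1{b\log N}.$$
So if any detector with a short calibration succeeds, some product-model log-likelihood already has a mean squared signal-to-noise ratio at least this large. In this sense, the type of score chosen by Gutflaish et al. is nearly best possible for such attacks.

## 6 Conclusions

For isotropic, locatable attacks of small amplitude, replacing the temporal model by one predicted number imposes a threshold of $\sqrt D$, up to logarithms. For random rank-one attacks on a square matrix with a uniform stationary model, the replacement costs only a constant factor.

Our guarantees assume independent cells, an attacker who does not know the drift, and an accurate prediction of the mean score. Theorem 1 does not cover attacks that the temporal model can detect but cannot locate. The exact number of bits needed below the threshold also remains open.

## Appendix A: Analysis of the score

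In both appendices, each occurrence of $c$ stands for some positive universal constant. The Bernstein, Efron–Stein, association, symmetrization and contraction inequalities are the standard ones (Boucheron, Lugosi, and Massart 2013).

The function $f$ is concave, with $0\le f'\le1$, $|f(x)|\le|x|$ and $f\le K/2$. It also satisfies
$$0\le x-f(x)\le\frac{x^2}{2K},\qquad f(x+w)\ge f(x)+f'(x)w-\frac{w^2}{2K},\qquad 1-f'(x)\le\frac{2|f(x)|}K.\tag{3}$$

Let $u=u(y)$ be the unique maximizer in (1), and let $v_i=f(u_i)$. The objective is affine in $y$, so
$$s(y')\ge s(y)+v(y)\cdot(y'-y).\tag{4}$$
Applying (4) in both directions shows that $v_i$ is nondecreasing in $y_i$. Let $v_i^0$ be the value of $v_i$ when $y_i$ is replaced by zero, and put
$$d_i=v_i-v_i^0\ge0,\qquad h_i=\mathbb Ed_i.$$
Note that $v_i^0$ is independent of $y_i$, and that $d_i=0$ when $B_i=0$.

**Lemma A.1.** *Let $\theta\in[-\frac12,\frac12]^N$ and $T=1+\|\theta\|^2$. Under $P_\theta$,*
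$$\sum_ip_i\mathbb E(v_i^0)^2\le cT,\qquad\sum_ih_i\le c\Big(\frac TR+\sqrt T\Big),\qquad\sum_i\mathbb Ed_i^2\le cJT,\qquad\operatorname{Var}s\le cJT.$$

*Proof.* Put $\pi_i=p_i(1+\theta_i)\le\frac34$ and $Z=y-\pi$. Let
$$\zeta^2=\mathbb I[\|Z\|_*>\omega]\sum_iZ_i^2/p_i.$$
Since $|Z_i|\le2$, we have $\mathbb E\zeta^2\le1$. Also $u\cdot Z\le\omega\|u\|_{\mathcal V}+\zeta\|u\|$.

The objective vanishes at $0$, and $f(x)\le x$. Hence
$$\tfrac12\|u\|^2+\lambda\|u\|_{\mathcal V}\le u\cdot(y-p)\le(\|\theta\|+\zeta)\|u\|+\omega\|u\|_{\mathcal V}.$$
It follows that $\frac14\|u\|^2+(R-1)\omega\|u\|_{\mathcal V}\le(\|\theta\|+\zeta)^2$, and so
$$\mathbb E\|u\|^2\le8T,\qquad\omega\,\mathbb E\|u\|_{\mathcal V}\le4T/R.\tag{5}$$
Since $\mathbb Eu_i^2\ge\mathbb Ev_i^2\ge(1-\pi_i)\mathbb E(v_i^0)^2$, the first claim follows.

By (3), $v\cdot Z\le u\cdot Z+\sum_i\pi_iu_i^2/(2K)$. Together with (5), this gives
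$$\mathbb E\,v\cdot Z\le10T/R+\sqrt{8T}.$$
Given $B_i=1$ and the other coordinates, both $d_i$ and $2U_i-\pi_i$ are nondecreasing in $U_i$. By the association inequality,
$$\mathbb Ev_iZ_i=\mathbb Ed_iZ_i=\pi_i\,\mathbb E[d_i(2U_i-\pi_i)\mid B_i=1]\ge(1-\pi_i)h_i\ge h_i/4.$$
This proves the second claim.

Next we check that $d_i\le J+|v_i^0|$. For the capped score this holds because $v_i\le R/2$. For the uncapped score, strong concavity gives
$$\|u(y)-u(y')\|^2\le(u(y)-u(y'))\cdot(y-y'),$$
so $p_id_i^2\le2d_i$ and $d_i\le J$. In both cases $d_i^2\le2Jd_i+B_i(v_i^0)^2$. Taking expectations and summing proves the third claim.

Finally, let $\tilde y_i$ be an independent copy of $y_i$. By (4) and the one-sided form of the Efron–Stein inequality,
$$\operatorname{Var}s\le\sum_i\mathbb E\,v_i^2(y_i-\tilde y_i)^2\le\sum_i\big(16\pi_i\mathbb E(v_i^0)^2+8\,\mathbb Ed_i^2\big)\le cJT.\qquad∎$$

The next lemma is the main step. Its last two error terms have coefficients that depend on the drift and not on the attack.

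**Lemma A.2.** *For every $\theta\in\Theta(D)$ there are $a\in\mathbb R^N$ and $\psi\in[0,\infty)^N$ with*
$$\|a\|^2\le cJD,\qquad\sum_i\psi_i\le c\big(D/R+\sqrt D\big),$$
*such that for all $\delta\in[-\frac14,\frac14]^N$ and $w\in\mathbb R^N$,*
$$F(\theta+\delta)-F(\theta)\ge\langle w,\delta\rangle-\|w\|^2-2\lambda\|w\|_{\mathcal V}-\frac{\|\delta\|^2}R+\langle a,\delta\rangle-\sum_i\psi_i\delta_i^2.$$

*Proof.* Let $\pi_i=p_i(1+\theta_i)$ and $\pi_i'=\pi_i+p_i\delta_i$. With independent $\xi_i$ uniform on $[0,1]$, set
$$y_i=2(1-\xi_i/\pi_i)_+,\qquad y_i'=2(1-\xi_i/\pi_i')_+,\qquad e_i=y_i'-y_i.$$
Then $y$ and $y'$ have the dithered laws under $P_\theta$ and $P_{\theta+\delta}$. Moreover,
$$e_i\delta_i\ge0,\qquad\mathbb Ee_i=p_i\delta_i,\qquad|e_i|\le\frac{2|\pi_i'-\pi_i|}{\max(\pi_i,\pi_i')}\le3|\delta_i|.$$

Optimality of $u=u(y)$ implies that the vector with entries $y_if'(u_i)-p_i(1+u_i)$ has dual norm at most $\lambda$. We evaluate the objective for $y'$ at $u+w$, and use this fact together with (3):
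$$s(y')-s(y)\ge v\cdot e+\sum_ie_if'(u_i)w_i-\frac{\|w\|^2}2-\sum_i\frac{y_i'w_i^2}{2K}-2\lambda\|w\|_{\mathcal V}.\tag{6}$$
The sum $\sum_iy_i'w_i^2/(2K)$ has expectation at most $\|w\|^2/4$. It remains to bound the first two terms.

*First term.* We have $\mathbb Ev_ie_i=p_i\delta_i\mathbb Ev_i^0+\mathbb Ed_ie_i$. On the event $y_i>0$,
$$e_i\ge\frac{2\xi_i}{\pi_i}\Big(1-\frac{\pi_i}{\pi_i'}\Big)=(2-y_i)\frac{\delta_i}{1+\theta_i+\delta_i}\ge(2-y_i)\Big(\frac{\delta_i}{1+\theta_i}-3\delta_i^2\Big).$$
Outside this event $d_i=0$. Define
$$k_i=\mathbb E[d_i(2-y_i)]\in[0,2h_i],\qquad a_i=\mathbb Ev_i^0+k_i/\pi_i.$$
Then
$$\mathbb E\,v\cdot e\ge\langle a,\delta\rangle-6\sum_ih_i\delta_i^2.\tag{7}$$
By Cauchy–Schwarz, $h_i^2\le\pi_i\mathbb Ed_i^2$. Lemma A.1 therefore gives $\|a\|^2\le cJD$.

*Second term.* Since $e_i$ has a fixed sign, we can write $\mathbb E[e_if'(u_i)]=p_i\delta_i(1-q_i)$ with $q_i\in[0,1]$. We take $q_i=0$ if $\delta_i=0$. By (3) and $|v_i|\le|v_i^0|+d_i$,
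$$p_iq_i\le\frac2R\big(p_i\mathbb E|v_i^0|+3h_i\big)\le\frac1R\big(p_i+p_i\mathbb E(v_i^0)^2+6h_i\big).$$
Also $|w_i\delta_i|q_i\le w_i^2/4+q_i\delta_i^2$, so
$$\mathbb E\sum_ie_if'(u_i)w_i\ge\langle w,\delta\rangle-\frac{\|w\|^2}4-\sum_ip_iq_i\delta_i^2.\tag{8}$$

Combining (6)–(8) proves the inequality with
$$\psi_i=6h_i+\big(p_i\mathbb E(v_i^0)^2+6h_i\big)/R.$$
The bound on $\sum_i\psi_i$ follows from Lemma A.1. ∎

*Proof of Theorem 4.* Put $x=A/200$. If $\varphi$ captures $\delta$, take $w=\sqrt A\,\varphi/4$ in Lemma A.2. Then
$$\langle w,\delta\rangle-\|w\|^2\ge A/16>12x.$$
We have $\|\delta\|^2/R\le x$. We also have $2\lambda\|w\|_{\mathcal V}\le x$ once $C_1\ge10^4R^2$. By Markov's inequality,
$$\mathbb P(|\langle a,\delta\rangle|>x)\le\frac{c\sigma JD}{A^2},\qquad\mathbb P\Big(\sum_i\psi_i\delta_i^2>x\Big)\le c\Big(\frac\mu R+\frac{\sqrt D}A\Big).$$
Outside these two events, a captured attack satisfies $F(\theta+\delta)-F(\theta)\ge8x$.

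Apply Lemma A.1 at $\theta$ and, conditionally on $\delta$, at $\theta+\delta$. In both cases $s$ is within $x$ of its mean, except with probability $cJ(D+A)/A^2$. Choose first $R$ and then $C_1$ so that each of these probabilities is at most $\alpha/3$.

Outside the exceptional events, a normal matrix has $|s-\hat F|\le2x$, and an attacked one has $s-\hat F\ge6x$. The alarm threshold is $2x$. ∎

**Lemma A.3.** *Take at most $L$ vectors with $\|\varphi\|\le1$ and $\max_i|\varphi_i|\le A^{-1/2}$. Form a dictionary by adding the standard basis vectors scaled by $\frac12$, and all negatives. If $H:=\log(2LQ)\le A$, then $3\sqrt H$ is a noise level.*

*Proof.* We have $\operatorname{Var}y_i\le2p_i$. Thus $\varphi\cdot Z$ has variance at most 2, and its summands are bounded by $2/\sqrt A$. Bernstein's inequality gives
$$\mathbb P\big(|\varphi\cdot Z|>3\sqrt H\big)\le2\exp\Big(-\frac{9H}{4+4\sqrt{H/A}}\Big)\le2e^{-H}.$$
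A union bound finishes the proof, since the scaled basis vectors have inner product at most 1 with $Z$. ∎

*Proof of Theorem 1.* Clip $\hat\delta$ to $[-\frac14,\frac14]^N$, which cannot increase its error. Let $G_\delta$ be the event $\|\hat\delta-\delta\|^2\le A/2$. Since
$$1+\chi^2(P_{\eta\delta}\|P_0)=\prod_i\Big(1+\frac{p_i\eta^2\delta_i^2}{1-p_i}\Big)\le e^{2\eta^2A},$$
Cauchy–Schwarz gives $P_0(G_\delta)\ge\frac14e^{-2\eta^2A}$.

Run $\hat\delta$ on $L=\lceil4e^{2\eta^2A}\log(2/\alpha)\rceil$ independent samples from $P_0$. For each $\delta$, some run satisfies $G_\delta$ with probability at least $1-\alpha/2$. By averaging, we can fix $L$ outputs that serve a $1-\alpha/2$ fraction of the attacks.

An output satisfying $G_\delta$ has $\|\hat\delta\|\ge\sqrt A/4$ and
$$2\langle\hat\delta,\delta\rangle\ge\|\hat\delta\|^2+A/2\ge\sqrt{2A}\,\|\hat\delta\|.$$
Keep the outputs of norm at least $\sqrt A/4$ and normalize them. Their entries are then at most $A^{-1/2}$ in absolute value. The dictionary they form in Lemma A.3 captures the attack with probability at least $1-\alpha/2$, and it has
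$$H\le2\eta^2A+O_\alpha(\log Q).$$

Let $C_1$ be the constant of Theorem 4 for $\alpha/2$ and $\mu$, and use the capped score, for which $J=R$ is a constant. For small enough $\eta$ and large enough $C$, we have $H\le A$, and the hypothesis of Theorem 4 holds with $\omega=3\sqrt H$. ∎

## Appendix B: The lower bound

We prove Theorem 2. The hard drift is a superposition of many partial attacks, so a real attack adds one more component of the same kind. A short transcript cannot be sensitive to most of these components at once.

**The hard drift.** For a small universal $c_1$, let
$$\ell=\Big\lfloor c_1\min\Big\{\frac DA,\frac1{\kappa\log N}\Big\}\Big\rfloor.$$
If $\ell=0$, the theorem follows from $A,b\ge1$. Otherwise
$$\frac A\ell\le c\Big(\frac{A^2}D+\kappa A\log N\Big).\tag{9}$$

Draw independent attacks $\delta^1,\dots,\delta^\ell$. Independently, let each $g_j$ be zero with probability $0.99$, and uniform on $[-1,1]$ otherwise. Set $\theta=\sum_jg_j\delta^j$.

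We have $\mathbb E\|\theta\|^2\le\ell A\le c_1D$. By Bernstein's inequality,
$$\mathbb P(|\theta_i|>\tfrac14)\le2\exp\Big(-\frac{1/32}{\ell\kappa+c_0/(12\log N)}\Big).$$
For small enough $c_0$ and $c_1$, it follows that $\mathbb P(\theta\notin\Theta(D))\le0.01$. On that event, the first party acts as if $\theta=0$.

**A continuous representation.** Form a set $S$ by including each cell $i$ independently with probability $2p_i$. Let $X$ be an independent standard Brownian motion in $\mathbb R^S$, and define
$$W_\gamma=\theta_S+X_\gamma/\gamma,\qquad\gamma_0=80\log N.$$
For $w\in\mathbb R^S$, let $B(w)$ be zero outside $S$. On $S$, let it have independent Bernoulli entries with means $(1+w_i)/2$, clipped to $[0,1]$. Attacks are restricted to $S$ whenever they are combined with vectors in $\mathbb R^S$.

Choose $j\in[\ell]$ uniformly, and consider two experiments. In the *normal* one the inputs are $\theta$ and $B(W_{\gamma_0})$. In the *attacked* one they are $\theta$ and $B(W_{\gamma_0}+\delta^j)$.

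Fix $\theta\in\Theta(D)$ and $\delta^j$. The entries of $B$ are then independent, and without clipping they would have exactly the means prescribed by $P_\theta$ or $P_{\theta+\delta^j}$. Clipping changes each mean by at most
$$\int_{1/2}^\infty e^{-\gamma_0x^2/2}dx\le N^{-10}.$$
The laws are therefore correct to within $N^{-9}$ in total variation.

Given $j$ and $g_j=0$, the attack $\delta^j$ is independent of $\theta$, so the detector's guarantee applies to it. The alarm probabilities in the two experiments thus differ by at least
$$1-\tfrac14-0.03-2N^{-9}\ge0.7.\tag{10}$$

Until the last step, condition on $S$, on $\delta^1,\dots,\delta^\ell$, and on the detector's coins. The protocol is now deterministic, so each transcript $z$ arises from a rectangle $\mathcal X_z\times\mathcal Y_z$ of inputs. Let $\Pi$ be the transcript in the normal experiment. Its entropy is at most $b$ nats.

**Choosing a noise scale.** Write $\operatorname{mmse}(V)=\mathbb E|\theta_S-\mathbb E[\theta_S\mid V]|^2$. We use the identity of Guo, Shamai, and Verdú (2005). For side information $V$ and a standard Gaussian vector $G$ independent of $(\theta_S,V)$, it states that
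$$I(\theta_S;\sqrt t\,\theta_S+G\mid V)=\frac12\int_0^t\operatorname{mmse}(V,\sqrt x\,\theta_S+G)\,dx.$$

The increments of $X$ after time $\gamma_0$ are independent of $(\theta,W_{\gamma_0},\Pi)$. Apply the identity with $V=W_{\gamma_0}$ and with $V=(W_{\gamma_0},\Pi)$, and subtract. The chain rule gives
$$\frac12\int_{\gamma_0}^{3\gamma_0}\big[\operatorname{mmse}(W_{\gamma_0},W_\gamma)-\operatorname{mmse}(W_{\gamma_0},W_\gamma,\Pi)\big]d\gamma=I(\Pi;W_{3\gamma_0}\mid W_{\gamma_0})\le b.$$

For $\gamma>\gamma_0$, the vector $W_{\gamma_0}-W_\gamma$ is independent of $(\theta,W_\gamma)$ and has covariance $(1/\gamma_0-1/\gamma)\mathrm{Id}$. So the integrand is at least $\operatorname{mmse}(W_\gamma)-\operatorname{mmse}(W_\gamma,\Pi)\ge0$. We can therefore choose $\gamma\in[2\gamma_0,3\gamma_0]$ such that $W:=W_\gamma$ satisfies
$$\mathbb E\big|\mathbb E[\theta_S\mid W,\Pi]-\mathbb E[\theta_S\mid W]\big|^2\le2b/\gamma_0.\tag{11}$$

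**The Fisher information of the transcript.** Put $\tau^2=1/\gamma_0-1/\gamma\ge1/(2\gamma_0)$, and define
$$\alpha_z(w)=\mathbb P(\theta\in\mathcal X_z\mid W=w),\qquad\beta_z(w)=\mathbb P(B(w+\tau G)\in\mathcal Y_z).$$
Each of these functions is smooth, and is either positive everywhere or identically zero. We discard transcripts for which one of them vanishes.

Let $T_{w,w'}(z)=\alpha_z(w)\beta_z(w')$, and write $T_w=T_{w,w}$. Given $W$ and $j$, the two inputs are independent. The transcript therefore has law $T_W$ in the normal experiment, and law $T_{W,W+\delta^j}$ in the attacked one. Let $\mathcal I(w)$ be the Fisher information matrix of the family $T_w$.

Differentiating the Gaussian posterior gives
$$\nabla\log\alpha_z(w)=\gamma\big(\mathbb E[\theta_S\mid W=w,\Pi=z]-\mathbb E[\theta_S\mid W=w]\big).$$
By (11), $\mathbb E|\nabla\log\alpha_\Pi(W)|^2\le18\gamma_0b$.

For the other factor, $\tau\nabla\log\beta_z(w)$ is the mean of $G$ conditional on an event of probability $\beta_z(w)$. Call this mean $m$. Jensen's inequality gives
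$$e^{|m|^2}\le\frac{\mathbb Ee^{m\cdot G}}{\beta_z(w)}=\frac{e^{|m|^2/2}}{\beta_z(w)}.$$
Hence $|\nabla\log\beta_z(w)|^2\le4\gamma_0\log(1/T_w(z))$, whose average under $T_w$ is at most $4\gamma_0b$. Combining the two factors,
$$\mathbb E\operatorname{tr}\mathcal I(W)\le44\gamma_0b.\tag{12}$$

**From Fisher information to detection.** Let $h^2(T,T')=1-\sum_z\sqrt{T(z)T'(z)}$. As in Bar-Yossef et al. (2004), the inequality $\alpha_z(w)+\alpha_z(w')\ge2\sqrt{\alpha_z(w)\alpha_z(w')}$ implies
$$h^2(T_w,T_{w,w'})+h^2(T_{w',w},T_{w'})\le2h^2(T_w,T_{w'}).$$
Total variation is at most $\sqrt2\,h$. Integrating the derivative of $\sqrt{T_w}$ along a segment therefore yields
$$\mathrm{TV}(T_w,T_{w,w+\delta^j})\le2h(T_w,T_{w+\delta^j})\le\int_0^1\Phi_j(w+x\delta^j)\,dx,$$
where $\Phi_j(w)=\sqrt{\delta^j\cdot\mathcal I(w)\delta^j}$.

Given $g_j=0$, the vector $W+x\delta^j$ has the law of $W$ given $g_j=x$. On $(0,1]$, the variable $g_j$ has density $1/200$. So for each $j$,
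$$\mathbb E\,\mathrm{TV}(T_W,T_{W,W+\delta^j})\le0.01+200\,\mathbb E\Phi_j(W).$$

Define
$$\Lambda=\max\Big\{\sum_j|\delta^j\cdot x|:x\in\mathbb R^S,\ |x|\le1\Big\}.$$
Since $\Phi_j\le2\,\mathbb E_G|\delta^j\cdot\mathcal I^{1/2}G|$, we have $\sum_j\Phi_j\le2\Lambda\sqrt{\operatorname{tr}\mathcal I}$. Average over $j$, use (12), and remove the conditioning. Together with (10), this gives
$$0.69\le c\sqrt{b\log N}\;\frac{\mathbb E\Lambda}\ell.\tag{13}$$

**Bounding $\Lambda$.** Let $\Gamma=\mathbb E\,\delta\delta^{\mathsf T}$, and let $\Gamma_S$ be its principal submatrix on $S$. Given $S$, symmetrization and contraction show that
$$\mathbb E[\Lambda\mid S]\le\ell\sqrt{\|\Gamma_S\|_{\rm sp}}+2\sqrt{\ell\operatorname{tr}\Gamma_S}.$$
Here $\mathbb E\operatorname{tr}\Gamma_S=2A$.

For the spectral norm we use the matrix Chernoff bound (Tropp 2015, Theorem 5.1.1). For independent positive semidefinite $N\times N$ matrices $Y_i$ of norm at most $\kappa$, it gives
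$$\mathbb E\Big\|\sum_iY_i\Big\|_{\rm sp}\le(e-1)\Big\|\sum_i\mathbb EY_i\Big\|_{\rm sp}+\kappa\log N.$$
Take $Y_i=\mathbb I[i\in S]\,x_ix_i^{\mathsf T}$, where $x_i$ is the $i$th column of $\Gamma^{1/2}$, so that $|x_i|^2\le\kappa$. The sum has the same norm as $\Gamma_S$, and its mean has norm $2\sigma$. Therefore
$$\Big(\frac{\mathbb E\Lambda}\ell\Big)^2\le c\Big(\sigma+\kappa\log N+\frac A\ell\Big).$$
Substituting into (13), and using (9) and $A\ge1$, proves Theorem 2. ∎
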